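\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{index}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Index Distribution of Critical Points of Stationary Gaussian Random Fields in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every smooth nondegenerate stationary Gaussian field on $\R^N$, isotropic or not, saddles of index $N/2+o(N)$ account for the expected number of critical points up to a factor $e^{o(N)}$, and local maxima account for a fraction at most $(e/2\pi)^{N/2}$ of it. If the field also contains an independent isotropic component of any fixed relative size, then the index distribution concentrates at $N/2$ exponentially fast. The main tool is a concavity property of the Kac--Rice determinant, derived from the Aleksandrov--Fenchel inequality.
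\end{abstract}

{\bf Keywords:} Critical points; index distribution; height distribution; local maxima; stationary Gaussian random field; mixed volume.

\section{Introduction}
The way in which the critical points of a smooth Gaussian field on $\R^N$ split into maxima, minima and saddles is well understood under isotropy. The Hessian is then a shifted matrix from the Gaussian orthogonal ensemble. This gives the closed formulae of Cheng and Schwartzman (2015) for local maxima when $N\le3$, and their extensions to all indices and dimensions in Cheng and Schwartzman (2018), Aza\"is and Delmas (2022) and Kuriki et al.\ (2026). For large $N$, the same reduction shows that local maxima are exponentially rare and that a typical critical point has index close to $N/2$ [cf.\ Fyodorov (2004), Bray and Dean (2007) and Auffinger et al.\ (2013)]. This picture is often invoked for landscapes with no rotational symmetry, as in Dauphin et al.\ (2014).

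Much less has been proved without isotropy. There are exact formulae in dimension two [Longuet-Higgins (1957), Cheng et al.\ (2026)]. In high dimension, Ben Arous et al.\ (2022) treat matrices whose expected absolute determinant is governed by their typical spectrum. That property fails already for a sum of independent functions of single coordinates. To our knowledge, no version of the above picture was known for general stationary fields.

We prove three results on expected numbers of critical points. The first two hold for every $C^3$ stationary Gaussian field with nondegenerate gradient, uniformly in the covariance. By Theorem \ref{Thm:half}, the critical points of index $N/2+o(N)$ and height $o(\sqrt N)$ make up a fraction $e^{-o(N)}$ of the total. Thus the exponential growth rate, as a function of the index, always attains its maximum at half the dimension. By Theorem \ref{Thm:rare}, local maxima make up a fraction less than $0.66^N$, and indices outside $[N/7,6N/7]$ are exponentially rare. Theorem \ref{Thm:conc} assumes in addition that the field contains an independent isotropic component, of arbitrarily small but fixed relative size. It shows that all but an exponentially small fraction of the critical points have index within $\delta N$ of $N/2$. We do not prove this last conclusion without the extra assumption.

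The proofs do not evaluate the number of critical points. The Hessian of a stationary field is distributed as a sum of independent matrices of rank one, so its regularized determinant can be written as a larger determinant with independent columns. The expected absolute value of such a determinant is a mixed volume [Weil (1976), Vitale (1991)], and hence obeys the Aleksandrov--Fenchel inequality; see Breiding et al.\ (2022) for this use of convex geometry. The new step is to bring that inequality to bear on a Hessian, whose columns are dependent. It shows that the regularized Kac--Rice measure cannot split into two phases exchanged by $f\mapsto-f$.

\section{Preliminary Random Matrix Computation}
Fix $\la_1,\ldots,\la_d\in\R^N$, let $\xi$ be a standard Gaussian vector in $\R^d$, and put
\begin{equation}\label{Eq:X}
X(x)=\sum_{k=1}^d x_k\la_k\la_k^T\quad(x\in\R^d),\qquad X=X(\xi).
\end{equation}
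Write $\partial_k=\partial/\partial\xi_k$, and let $\|\cdot\|$ be the Hilbert--Schmidt norm. For symmetric matrices $A,B$, let
\[
q(A,B)=\sum_k(\la_k^TA\la_k)(\la_k^TB\la_k)={\rm Cov}(\tr AX,\tr BX).
\]
Since $\E X^2=\sum_k|\la_k|^2\la_k\la_k^T$, we have $q(A,I)=\tr(A\,\E X^2)$. Denote by $h_1,\ldots,h_N$ the eigenvalues of $X$, by $v_1,\ldots,v_N$ orthonormal eigenvectors, and put $q_{ij}=q(v_iv_i^T,v_jv_j^T)$. If $\E X^2\le I$, then
\begin{equation}\label{Eq:stoch}
q_{ij}=q_{ji}\ge0,\qquad \sum_jq_{ij}\le1,\qquad q(A,A)\le\|A\|^2,\qquad \|X(x)\|\le|x|.
\end{equation}
Indeed, the first two relations hold for any orthonormal basis. In an eigenbasis of $A$ they give the third, and the fourth is dual to the third.

For $y\ge0$ and a deterministic symmetric matrix $A$, define
\[
D_y(X)=\det(X^2+y^2I)^{1/2},\qquad Z_y(A)=\E D_y(X+A),\qquad Z_y=Z_y(0).
\]
When $Z_y>0$, let $\P_y$ be the law of $\xi$ reweighted by $D_y(X)/Z_y$, with expectation $\E_y$. It is invariant under $\xi\mapsto-\xi$. The index of a matrix is its number of negative eigenvalues. We shall approximate it using
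\[
S_y(X)=\frac2\pi\sum_j\arctan\frac{h_j}y,\qquad n_a(X)=\#\{j:|h_j|\le a\}.
\]
If $a,y>0$, $|x|\le a$ and $X+xI$ is invertible, then treating the cases $|h_j|\le a$ and $|h_j|>a$ separately gives
\begin{equation}\label{Eq:sig}
|N-2\ind(X+xI)-S_y(X)|\le 2n_a(X)+Ny/a.
\end{equation}

We need two facts about mixed volumes $V$ in $\R^n$ [Schneider (2014), Theorems 5.3.2 and 7.4.5]. First, to an integrable random vector $U$ associate the compact convex set $\mathcal K(U)$ with support function $u\mapsto\frac12\E|\langle U,u\rangle|$. If $U_1,\ldots,U_n$ are independent, then
\begin{equation}\label{Eq:Weil}
\E|\det(U_1,\ldots,U_n)|=n!\,V(\mathcal K(U_1),\ldots,\mathcal K(U_n)).
\end{equation}
Second, for compact convex sets $\mathcal K_1,\ldots,\mathcal K_{n-N}$, the function
\begin{equation}\label{Eq:BM}
\mathcal L\mapsto V(\mathcal K_1,\ldots,\mathcal K_{n-N},\mathcal L,\ldots,\mathcal L)^{1/N}
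\end{equation}
is increasing under inclusion and concave under Minkowski combinations. The concavity is a consequence of the Aleksandrov--Fenchel inequality.

\begin{lemma}\label{Lemma:AF}
For all $y>0$ and all symmetric matrices $A$ and $\Delta$,
\[
Z_y(A+\Delta)\,Z_y(A-\Delta)\le Z_y(A)^2\exp(\|\Delta\|^2/y^2).
\]
\end{lemma}
\begin{proof}
Let $\Sigma$ be a positive semidefinite $2N\times2N$ matrix. Let $(g_j,g_j')\in\R^N\times\R^N$, $1\le j\le N$, be independent $\mathcal N(0,\Sigma)$ vectors, independent of $\xi$. Let $G$, $G'$ and $\Lambda$ be the matrices with columns $g_j$, $g_j'$ and $\la_k$. Given $X$, the columns of $XG+G'$ are independent centered Gaussian vectors with covariance $[X,I]\Sigma[X,I]^T$. Therefore
\[
\Psi(\Sigma):=\E\det\big([X,I]\Sigma[X,I]^T\big)^{1/2}=c_N\,\E|\det(XG+G')|,
\]
where $c_N>0$ depends only on $N$. By the Schur complement formula,
\[
\det(XG+G')=\det\begin{pmatrix}I_d&\Lambda^TG\\-\Lambda\,{\rm diag}(\xi)&G'\end{pmatrix}.
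\]
The $d+N$ columns on the right are independent, because the $k$th of the first $d$ columns involves only $\xi_k$. The last $N$ columns share one Gaussian law. Their convex set $\mathcal L_\Sigma$ has a support function whose square is linear in $\Sigma$, so
\[
\mathcal L_{(\Sigma_++\Sigma_-)/2}\supset\tfrac12(\mathcal L_{\Sigma_+}+\mathcal L_{\Sigma_-}).
\]
It follows from \eqref{Eq:Weil} and \eqref{Eq:BM} that $\Psi^{1/N}$ is midpoint concave. In particular,
\[
\Psi(\Sigma_+)\Psi(\Sigma_-)\le\Psi\big((\Sigma_++\Sigma_-)/2\big)^2.
\]
Now take
\[
\Sigma_\pm=\begin{pmatrix}I&A\pm\Delta\\A\pm\Delta&(A\pm\Delta)^2+y^2I\end{pmatrix},
\]
so that $\Psi(\Sigma_\pm)=Z_y(A\pm\Delta)$. With $Q=(X+A)^2+y^2I$, the value of $\Psi$ at the midpoint is $\E\det(Q+\Delta^2)^{1/2}$. Finally,
\[
\det(Q+\Delta^2)\le\det Q\cdot\exp\tr(Q^{-1}\Delta^2)\le\det Q\cdot\exp(\|\Delta\|^2/y^2).\qedhere
\]
\end{proof}

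The next lemma turns this bound into concentration that is free of dimension. The device is the Brownian transport map of Mikulincer and Shenfeld (2024).

\begin{lemma}\label{Lemma:conc}
Let $\E X^2\le I$ and $y>0$. If $\Phi:\R^d\to\R$ is $\ell$-Lipschitz, then
\[
\E_y\exp\{\Phi(\xi)-\E_y\Phi(\xi)\}\le\exp\big(\ell^2e^{2/y^2}/2\big).
\]
This applies to $\Phi=\sum_j\varphi(h_j)$ with $\ell=\sqrt N\sup|\varphi'|$.
\end{lemma}
\begin{proof}
For $0\le t\le1$, put $u_t(x)=\log\E D_y(X(x)+\sqrt{1-t}\,X)$. Its first two derivatives in $x$ are bounded, since those of $\log D_y(X(x))$ are. The matrix $\sqrt{1-t}\,X$ has the form \eqref{Eq:X}, so Lemma \ref{Lemma:AF} and \eqref{Eq:stoch} give $\nabla^2u_t\le y^{-2}I$.

Let $w$ be a Brownian motion in $\R^d$, and solve pathwise
\[
x_t=w_t+\int_0^t\nabla u_s(x_s)\,ds.
\]
This is the Doob transform of Brownian motion by $e^{u_t}$, so $x_1$ has law $\P_y$. Let $\tilde x$ be the solution driven by $w_t+\int_0^tb_s\,ds$. The Hessian bound gives
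\[
\frac d{dt}|\tilde x_t-x_t|\le y^{-2}|\tilde x_t-x_t|+|b_t|\quad\text{a.e.},
\]
whence $|\tilde x_1-x_1|\le e^{1/y^2}\|b\|_{L^2[0,1]}$. Thus $\Phi(x_1)$ is an $\ell e^{1/y^2}$-Lipschitz function of $w$ in the Cameron--Martin norm, and Gaussian concentration on Wiener space proves the inequality. The last assertion follows from \eqref{Eq:stoch} and the Hoffman--Wielandt inequality.
\end{proof}

For ${\rm Im}\,\omega>0$, put $g_k=\la_k^T(X+\omega I)^{-1}\la_k$. Because $\partial_kX$ has rank one,
\begin{equation}\label{Eq:deriv}
\partial_k\log\det(X+\omega I)=g_k,\qquad\partial_kg_k=-g_k^2.
\end{equation}
These identities control the spectrum near zero from both sides. Let $m(y)=N^{-1}\E_y\tr(X^2+y^2I)^{-1}$, and note that
\begin{equation}\label{Eq:dZ}
\frac d{dy}\log Z_y=Ny\,m(y).
\end{equation}

\begin{lemma}\label{Lemma:small}
{\rm(i)} Suppose that $\ep>0$ and $q(A,A)\ge\ep(\tr A)^2/N$ for all symmetric $A$. Then $Z_0>0$ and, for $a>0$ and $0\le y\le a$,
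\[
Z_a\le e^{Na/\sqrt\ep}Z_0,\qquad\E_y\,e^{2n_a(X)/5}\le e^{2Na/\sqrt\ep}.
\]
{\rm(ii)} Suppose that $\E X^2\le I$. Then $m(y)e^{2m(y)}\ge y^{-2}$ for all $y>0$.
\end{lemma}
\begin{proof}
Write $(X+isI)^{-1}=R_s-iB_s$, where $R_s=X(X^2+s^2I)^{-1}$ and $B_s=s(X^2+s^2I)^{-1}$. Apply Gaussian integration by parts to each term of $\tr XR_s=\sum_k\xi_k\la_k^TR_s\la_k$. By \eqref{Eq:deriv}, for $s,y>0$,
\begin{equation}\label{Eq:IBP}
\E_y\sum_j\frac{h_j^2}{h_j^2+s^2}=\E_y\{q(B_s,B_s)+q(R_s,R_y-R_s)\}.
\end{equation}

(i) Taking $s=y$ gives $\E_yq(B_y,B_y)\le N$. Hence $\frac d{dy}\log Z_y=\E_y\tr B_y\le N/\sqrt\ep$. Integration yields the first inequality, and with it $Z_0>0$. The second follows because $D_{2a}/D_y\ge(5/2)^{n_a/2}\ge e^{2n_a/5}$ and $Z_y\ge Z_0$.

(ii) Integrate \eqref{Eq:IBP} over $s\in(y,\infty)$ against $ds/s$. The left side becomes $\frac12\E_y\sum_j\log(1+h_j^2/y^2)$, which by Jensen's inequality is at least $-\frac N2\log(y^2m(y))$. On the right side, \eqref{Eq:stoch} gives
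\[
\int_y^\infty q(B_s,B_s)\frac{ds}s\le\sum_j\int_y^\infty\frac{s\,ds}{(h_j^2+s^2)^2}=\frac12\sum_j\frac1{h_j^2+y^2}.
\]
Using also the Cauchy--Schwarz inequality in $s$,
\begin{align*}
\int_y^\infty|q(R_s,R_y-R_s)|\frac{ds}s&\le\sum_{i,j}q_{ij}\frac{|h_ih_j|}{h_j^2+y^2}\int_y^\infty\frac{s\,ds}{(h_i^2+s^2)(h_j^2+s^2)}\\
&\le\frac12\sum_j\frac1{h_j^2+y^2}.
\end{align*}
Therefore $-\frac12\log(y^2m(y))\le m(y)$, as required.
\end{proof}

Our last preliminary result compares $X$ with a diagonal matrix of independent entries. It was suggested by the observation of \v Sver\'ak (1992) that $|\det X|{\bf1}_{\{\ind X=k\}}$ is convex in rank-one directions.

\begin{lemma}\label{Lemma:bounds}
Let $\E X^2=I$. Then $Z_0\ge e^{-N/2}$ and, for every $z>0$,
\[
\E\big\{|\det X|\,z^{\ind X}\big\}\le\Big(\frac{1+z}{\sqrt{2\pi}}\Big)^N.
\]
\end{lemma}
\begin{proof}
The vector $w=(|\la_k|^2)_{k\le d}$ satisfies
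\begin{equation}\label{Eq:w}
X(w)=I,\qquad|w|^2=N,\qquad\langle w,\xi\rangle=\tr X.
\end{equation}
Since $\det(X+sI)$ is affine in each $\xi_k$, its mean is $s^N$. Shifting $\xi$ by $sw$ gives $\E\{\det X\,e^{s\tr X}\}=s^Ne^{Ns^2/2}$. Both sides are entire in $s$, and $s=i$ yields the lower bound.

For the upper bound, let $g_0(h)=\max(h,-zh)$ and $g_t(h)=\E g_0(h+\sqrt t\,\zeta)$, where $\zeta\sim\mathcal N(0,1)$. For $t>0$, the function $g=g_t$ is smooth, convex and bounded away from zero, with bounded derivatives. We claim that $\psi=\log g$ satisfies
\begin{equation}\label{Eq:pair}
\psi'(a)\psi'(b)+\frac{\psi'(a)-\psi'(b)}{a-b}\le\frac12\Big(\frac{g''(a)}{g(a)}+\frac{g''(b)}{g(b)}\Big).
\end{equation}
For $a=b$ the quotient is read as $\psi''(a)$, and there is equality. Otherwise, by symmetry, write $a=u+r$ and $b=u-r$ with $r>0$, and put $G_t(u,r)=g_t(u+r)g_t(u-r)$. Then \eqref{Eq:pair} says that $(\partial_r^2-r^{-1}\partial_r)G_t\ge0$.

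The function $G_t$ is the convolution of $G_0$, in each of its two variables, with the centered Gaussian density $\phi_\sigma$ of variance $\sigma^2=t/2$. Moreover,
\[
G_0(u,r)=z(r^2-u^2)+\big(z+{\bf1}_{\{u>0\}}+z^2{\bf1}_{\{u<0\}}\big)(u^2-r^2)_+.
\]
The first term is unchanged by the convolution and is annihilated by $\partial_r^2-r^{-1}\partial_r$. For the second, it suffices to consider $k(r)=\E(u^2-(r+\sigma\zeta)^2)_+$ with $u>0$. Differentiation gives
\[
k''(r)-\frac{k'(r)}r=2u[\phi_\sigma(u-r)+\phi_\sigma(u+r)]-\frac{2\sigma^2}r[\phi_\sigma(u-r)-\phi_\sigma(u+r)].
\]
This is nonnegative because $\tanh(ur/\sigma^2)\le ur/\sigma^2$, which proves \eqref{Eq:pair}.

Now let $\Phi_t(X)=\prod_jg_t(h_j)=\exp\tr\psi(X)$. We use the usual formula for the second derivative of $\tr\psi(X)$ and the fact that $\partial_kX$ has rank one. Together with \eqref{Eq:pair} and \eqref{Eq:stoch}, they give
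\begin{align*}
\sum_k\partial_k^2\Phi_t&=\Phi_t\sum_{i,j}q_{ij}\Big[\psi'(h_i)\psi'(h_j)+\frac{\psi'(h_i)-\psi'(h_j)}{h_i-h_j}\Big]\\
&\le\Phi_t\sum_j\frac{g_t''(h_j)}{g_t(h_j)}=2\partial_t\Phi_t.
\end{align*}
Hence $t\mapsto\E\Phi_{1-t}(\sqrt t\,X)$, which is continuous on $[0,1]$, is nonincreasing. Its value at $0$ is $g_1(0)^N=((1+z)/\sqrt{2\pi})^N$, and its value at $1$ is $\E\{|\det X|z^{\ind X}\}$.
\end{proof}

\section{Stationary Gaussian Random Fields on Euclidean Space}
Let $\{f(t):t\in\R^N\}$ be a centered, unit-variance, stationary Gaussian field. Our only regularity assumption is the following.
\begin{itemize}
\item[$({\bf C})$] Almost surely $f\in C^3$, and the covariance matrix of $\nabla f(0)$ is nonsingular.
\end{itemize}
For a Borel set $B\subset\{0,\ldots,N\}\times\R$, let
\[
M_B(f)=\#\big\{t\in(0,1)^N:\nabla f(t)=0,\ (\ind\nabla^2f(t),f(t))\in B\big\},
\]
and let $M(f)$ count all critical points in the cube. The joint distribution of the index and the height of a critical point is
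\[
\P^f\{({\rm index},{\rm height})\in B\}=\frac{\E\{M_B(f)\}}{\E\{M(f)\}}.
\]
Local maxima have index $N$. When $f$ is ergodic, for instance when its covariance tends to zero at infinity, $\P^f$ is also the almost sure limit of the corresponding proportions over large cubes.

Let $\nu$ be the spectral measure of $f$. The covariance tensor of $\nabla^2f(0)$ is $\int\la^{\otimes4}\nu(d\la)$. Up to a positive factor, it lies in the convex hull of the compact set $\{u^{\otimes4}:|u|=1\}$, so it equals a finite sum $\sum_k\la_k^{\otimes4}$. Regressing $f(0)$ on the Hessian, we obtain
\begin{equation}\label{Eq:rep}
(\nabla^2f(0),f(0))\overset d=(X,\langle b,\xi\rangle+\zeta_0).
\end{equation}
Here $X$ is as in \eqref{Eq:X}, $\zeta_0$ is a centered Gaussian variable independent of $\xi$, and $|b|^2+{\rm Var}(\zeta_0)=1$. By $({\bf C})$ the $\la_k$ span $\R^N$, so $Z_0>0$. By stationarity, $\nabla f(0)$ is independent of $(\nabla^2f(0),f(0))$. The Kac--Rice formula [Aza\"is and Wschebor (2009), Chapter 6] therefore reads
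\begin{equation}\label{Eq:KR}
\P^f\{({\rm index},{\rm height})\in B\}=Z_0^{-1}\,\E\big\{|\det X|\,{\bf1}_B(\ind X,\langle b,\xi\rangle+\zeta_0)\big\}.
\end{equation}

\begin{remark}\label{Remark:normal}
To prove a bound on \eqref{Eq:KR} that depends only on $N$ and $B$, we may assume that $\E X^2=I$. This is the position of Lewis (1978) for a subspace of $\ell_4^d$, and the argument is short. Since the $\la_k$ span $\R^N$, the function $q(A,A)$ attains its minimum over positive definite matrices $A$ of determinant one. At a minimizer, $\sum_k(\la_k^TA\la_k)\la_k\la_k^T=cA^{-1}$ for some $c>0$. Replacing $\la_k$ by $c^{-1/4}A^{1/2}\la_k$ then gives $\E X^2=I$. This replacement preserves the index and multiplies the determinant by a constant, so \eqref{Eq:KR} is unchanged. Afterwards $q(A,I)=\tr A$ for all symmetric $A$, and $q(I,I)=N$. By the Cauchy--Schwarz inequality, Lemma \ref{Lemma:small}(i) applies with $\ep=1$.
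\end{remark}

\begin{theorem}\label{Thm:half}
There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $\delta_N=42(\log N)^{-1/4}$. Then every centered, unit-variance, stationary Gaussian field on $\R^N$ satisfying $({\bf C})$ obeys
\[
\P^f\Big\{\Big|{\rm index}-\frac N2\Big|\le\delta_NN,\ |{\rm height}|\le\delta_N\sqrt N\Big\}\ge e^{-\delta_NN}.
\]
In particular, if $M_k(f)$ counts the critical points of index $k$, then
\[
\max_{|k-N/2|\le\delta_NN}\frac1N\log\E\{M_k(f)\}=\frac1N\log\E\{M(f)\}+o(1)
\]
as $N\to\infty$, uniformly over all such fields.
\end{theorem}
\begin{proof}
Assume that $\E X^2=I$. Put $a=2(\log N)^{-1/4}$ and $y=a^2$, so that $e^{1/y^2}=N^{1/16}$. For large $N$ we have $y\le a\le1$. Consider the event
\[
\mathcal G=\big\{n_a(X)\le20aN,\ \ |S_y(X)|\le aN,\ \ |\tr X|\le N,\ \ |\langle b,\xi\rangle|\le a\sqrt N\big\}.
\]
Lemma \ref{Lemma:small}(i) gives $\E_yn_a(X)\le5aN$, so the first condition fails with $\P_y$-probability at most $1/4$. The other three statistics are odd in $\xi$, hence centered under $\P_y$. By Lemma \ref{Lemma:conc}, their standard deviations are at most $N^{9/16}/y$, $N^{9/16}$ and $N^{1/16}$. Thus $\P_y(\mathcal G)\ge1/2$ for large $N$, and
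\begin{equation}\label{Eq:good}
\E\{D_y(X){\bf1}_{\mathcal G}\}\ge Z_y/2\ge Z_0/2.
\end{equation}

We now remove the regularization by a small real shift. For a polynomial $P$ of degree $N$, Bernstein's inequality for growth off an interval gives
\[
|P(iy)|\le\big(y/a+\sqrt{1+y^2/a^2}\big)^N\max_{[-a,a]}|P|\le e^{Na}\max_{[-a,a]}|P|.
\]
Markov's inequality $\max|P'|\le N^2a^{-1}\max|P|$ on $[-a,a]$ gives $\int_{-a}^a|P|\ge a(2N^2)^{-1}\max|P|$. Applied to $P(x)=\det(X+xI)$, these two bounds yield
\begin{equation}\label{Eq:poly}
\frac1{2a}\int_{-a}^a|\det(X+xI)|\,dx\ge\frac{e^{-Na}}{4N^2}D_y(X).
\end{equation}

Let $|x|\le a$, and let $w$ be as in \eqref{Eq:w}. Suppose that $\xi\in\mathcal G$, that $|\zeta_0|\le2$, and that $X(\xi+xw)=X+xI$ is invertible. By \eqref{Eq:sig}, the index of this matrix is within $21aN=\delta_NN$ of $N/2$. Also,
\[
|\langle b,\xi+xw\rangle+\zeta_0|\le2a\sqrt N+2\le\delta_N\sqrt N.
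\]
Denote by $p$ the probability in the theorem, and shift $\xi$ by $xw$ in \eqref{Eq:KR}. Since $\P(|\zeta_0|\le2)\ge3/4$,
\begin{align*}
pZ_0&\ge\tfrac34\,\E\big\{|\det(X+xI)|\,e^{-x\tr X-Nx^2/2}\,{\bf1}_{\mathcal G}\big\}\\
&\ge\tfrac34e^{-2Na}\,\E\big\{|\det(X+xI)|{\bf1}_{\mathcal G}\big\}.
\end{align*}
Averaging over $x$ and using \eqref{Eq:poly} and \eqref{Eq:good}, we get $p\ge e^{-3Na}/(11N^2)$. This exceeds $e^{-\delta_NN}$ for large $N$. None of the thresholds for $N$ depended on the field. The last assertion follows because there are only $N+1$ indices.
\end{proof}

Indices far from $N/2$ lose an explicit exponential factor, in every dimension.

\begin{theorem}\label{Thm:rare}
Let $f$ be a centered, unit-variance, stationary Gaussian field on $\R^N$ satisfying $({\bf C})$, where $N\ge1$. For $0\le\theta\le1/2$,
\[
\P^f\{{\rm index}\le\theta N\}=\P^f\{{\rm index}\ge(1-\theta)N\}\le\Big(\frac e{2\pi}\Big)^{N/2}\big(\theta^\theta(1-\theta)^{1-\theta}\big)^{-N}.
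\]
In particular, the fraction of local maxima is at most $(e/2\pi)^{N/2}<0.66^N$, and
\[
\P^f\{{\rm index}\notin[N/7,6N/7]\}\le2e^{-N/120}.
\]
\end{theorem}
\begin{proof}
The equality comes from the symmetry $f\mapsto-f$. By Remark \ref{Remark:normal} and Lemma \ref{Lemma:bounds}, for $0<z\le1$,
\[
\P^f\{{\rm index}\le\theta N\}\le(e/2\pi)^{N/2}z^{-\theta N}(1+z)^N.
\]
Take $z=\theta/(1-\theta)$, or let $z\to0$ if $\theta=0$. For the last assertion, note that $\frac12\log(2\pi/e)>0.4189$, while $\frac17\log7+\frac67\log\frac76<0.4102$.
\end{proof}

\begin{remark}
If $f$ is a sum of independent stationary processes of the single coordinates, then its Hessian is diagonal and the index is binomial with parameters $N$ and $1/2$. Hence the base $0.66$ cannot be replaced by a number below $1/2$.
\end{remark}

\begin{remark}\label{Remark:XY}
Both theorems apply to spin glasses with short-range interactions. Given any graph on $N$ vertices and independent nondegenerate centered Gaussian coefficients, consider the random-phase XY energy
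\[
\sum_{i\sim j}\big[a_{ij}\cos(t_i-t_j)+b_{ij}\sin(t_i-t_j)\big]+\sum_i\big[a_i\cos t_i+b_i\sin t_i\big].
\]
If the two coefficients in each bracket have the same variance, this field is stationary and satisfies $({\bf C})$. It is periodic and not ergodic, so here the conclusions concern expected numbers only.
\end{remark}

\section{Stationary Gaussian Random Fields with an Isotropic Component}
Now let $f=f_0+f_1$, where $f_0$ and $f_1$ are independent, centered, stationary, $C^3$ Gaussian fields. Suppose that $f_1$ is isotropic, with covariance $\rho(|t-s|^2)$ and $\rho''=\rho''(0)>0$. Then $\E(\nabla^2f_1(0))^2=4(N+2)\rho''I$. For $0<\ep\le1$, we say that $f$ has an isotropic component of relative size $\ep$ if
\begin{equation}\label{Eq:component}
\ep\,\E(\nabla^2f_0(0))^2\le4N\rho''I.
\end{equation}
Nothing else is required of $f_0$. For example, it may be the field in Remark \ref{Remark:XY}.

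\begin{theorem}\label{Thm:conc}
For every $\ep\in(0,1]$ there are constants $c,C>0$, depending only on $\ep$, with the following property. Let $f$ be a centered, unit-variance, stationary Gaussian field on $\R^N$ that satisfies $({\bf C})$ and has an isotropic component of relative size $\ep$. Then for all $\delta>0$,
\[
\P^f\Big\{\Big|{\rm index}-\frac N2\Big|\ge\delta N\ \text{ or }\ |{\rm height}|\ge\delta\sqrt N\Big\}\le\exp\big(CN^{2/3}-c\delta^2N\big).
\]
\end{theorem}

After multiplication by $(\ep/4N\rho'')^{1/2}$, the Hessian of $f$ takes the form
\[
H=X+\sqrt\ep\,K.
\]
Here $X$ and $K$ are independent matrices of the form \eqref{Eq:X}, $\E X^2\le I$, and the form $q$ associated with $K$ is
\begin{equation}\label{Eq:qK}
q_K(A,A)=\big[(\tr A)^2+2\tr A^2\big]/N.
\end{equation}
We first show that averaging over $K$ acts like a random shift of $X$ into the upper half-plane. For $|\alpha|\le1/2$, put $\gamma=1+2i\alpha$. For a symmetric matrix $Y$ and ${\rm Im}\,\omega>0$, define, with the principal logarithm,
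\[
W_\alpha(Y,\omega)=\exp\re\big\{\gamma\tr\log\big((Y+\omega I)/i\big)\big\}.
\]
Note that $W_\alpha(Y,i\eta)=D_\eta(Y)e^{\pi\alpha S_\eta(Y)}$ for $\eta>0$. Let $p_s^\alpha$ be the density of the absolute value of an $\mathcal N(0,s/(N|\gamma|^2))$ variable.

\begin{lemma}\label{Lemma:heat}
Let $Y$ be a Gaussian symmetric matrix, not necessarily centered, independent of $K$. For $\eta>0$, put
\[
J_\alpha(Y)=\int_0^\infty\E W_\alpha\big(Y,2\alpha y+i(y+\eta)\big)\,p_\ep^\alpha(y)\,dy.
\]
Then
\[
\frac{e^{-3/\eta^2}}{1+2\sqrt N/\eta}\,J_\alpha(Y)\le\E W_\alpha(Y+\sqrt\ep\,K,i\eta)\le e^{3/\eta^2}J_\alpha(Y).
\]
\end{lemma}
\begin{proof}
For $t,y\ge0$, let $\omega=i\eta+i\bar\gamma y=2\alpha y+i(y+\eta)$. Put $W=W_\alpha(Y+\sqrt t\,K,\omega)$ and $v(t,y)=\E W$. Write $G=(Y+\sqrt t\,K+\omega I)^{-1}=R-iB$ with $R,B$ real. Then $B\ge0$, and $G$ has operator norm at most $1/\eta$.

Every complex number $g$ satisfies $(\re\gamma g)^2-\re(\gamma g^2)=|\gamma|^2({\rm Im}\,g)^2$. By \eqref{Eq:deriv}, the second derivative of $W$ in a matrix direction $\la\la^T$ is therefore $|\gamma|^2(\la^TB\la)^2W$. Together with \eqref{Eq:qK} and direct differentiation in $y$, this gives
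\begin{align*}
\partial_tv&=\frac{|\gamma|^2}{2N}\,\E\big\{W[(\tr B)^2+2\tr B^2]\big\},\qquad\partial_yv=|\gamma|^2\,\E\{W\tr B\},\\
\partial_y^2v&=\E\big\{W[|\gamma|^4(\tr B)^2+|\gamma|^2\re(\bar\gamma\tr G^2)]\big\}.
\end{align*}
Let $\kappa=(2N|\gamma|^2)^{-1}$. Since $|\gamma|^2\le2$, we conclude that
\[
|\partial_tv-\kappa\partial_y^2v|\le3v/\eta^2,\qquad\partial_tv\ge0,\qquad0\le\kappa\partial_yv\le v/(2\eta).
\]

Put $j(t)=\int_0^\infty v(t,y)p^\alpha_{\ep-t}(y)\,dy$. Then $j(0)=J_\alpha(Y)$, and $j(t)\to v(\ep,0)$ as $t\uparrow\ep$. The kernel satisfies $\partial_sp_s^\alpha=\kappa\partial_y^2p_s^\alpha$ and $\partial_yp_s^\alpha(0)=0$, and $v$ grows polynomially in $y$. Integration by parts yields
\[
j'(t)=\int_0^\infty(\partial_tv-\kappa\partial_y^2v)\,p^\alpha_{\ep-t}\,dy-\kappa\,\partial_yv(t,0)\,p^\alpha_{\ep-t}(0).
\]
Consequently,
\[
-\frac3{\eta^2}j(t)-\frac{v(\ep,0)}{2\eta}\,p^\alpha_{\ep-t}(0)\le j'(t)\le\frac3{\eta^2}j(t).
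\]
Both bounds follow by integration, since $\ep\le1$ and $\int_0^\ep p_s^\alpha(0)\,ds\le4\sqrt{N/\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:conc}]
All constants depend only on $\ep$. By increasing $C$, we may assume that $N$ is large. Set $\eta=N^{-1/3}$. The symbols $Z_y$ and $\E_y$ refer to $X$, and we abbreviate
\[
J=J_0(X)=\int_0^\infty Z_{y+\eta}\,p_\ep^0(y)\,dy.
\]
Let $\E^f$ denote expectation under the law of $(H,f(0))$ reweighted by $|\det H|$, which induces $\P^f$ by \eqref{Eq:KR}. In view of \eBy \eqref{Eq:qK}, Lemma \ref{Lemma:small}(i) applies to $H$. Combining it with the lower bound in Lemma \ref{Lemma:heat}, we get
\begin{equation}\label{Eq:J}
J\le e^{CN^{2/3}}\,\E|\det H|.
\end{equation}

{\it Step 1: small shifts are negligible.} By Lemma \ref{Lemma:small}(ii), there is $y_1>0$, depending only on $\ep$, such that $m(y)\ge4/\ep$ on $(0,y_1]$. Then \eqref{Eq:dZ} gives $Z_{y_1/2}\le Z_{y_1}e^{-3Ny_1^2/(2\ep)}$. Since $Z_y$ is increasing, for large $N$ we also have
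\[
J\ge Z_{y_1}\int_{y_1}^\infty p_\ep^0(y)\,dy\ge Z_{y_1}e^{-Ny_1^2/\ep}.
\]
Hence
\begin{equation}\label{Eq:gap}
Z_{y_1/2}\le e^{-Ny_1^2/(2\ep)}J.
\end{equation}

{\it Step 2: the index.} Fix $y\ge0$ and put $z=y+\eta$. Then
\[
W_\alpha(X,2\alpha y+iz)=D_z(X)\exp\sum_j\varphi_\alpha(h_j),
\]
where
\[
\varphi_\alpha(h)=\re\Big\{(1+2i\alpha)\log\frac{h+2\alpha y+iz}i\Big\}-\log|h+iz|.
\]
We have $\varphi_0=0$ and $\varphi_\alpha(-h)=\varphi_{-\alpha}(h)$. Because $y\le z$, differentiation gives, for $|\alpha|\le1/2$,
\[
|\partial_\alpha\varphi_\alpha|\le6,\qquad|\partial_\alpha^2\varphi_\alpha|\le14,\qquad|\partial_h\varphi_\alpha|\le4|\alpha|/z.
\]
In particular, $|\varphi_\alpha|\le6|\alpha|$, and the even part of $\varphi_\alpha$ is at most $7\alpha^2$. By symmetry, $\E_z\sum_j\varphi_\alpha(h_j)\le7\alpha^2N$.

We use Lemma \ref{Lemma:conc} when $y\ge y_1/4$ and the uniform bound on $\varphi_\alpha$ otherwise. As soon as $\eta\le y_1/4$, this gives
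\[
\E W_\alpha(X,2\alpha y+iz)\le\begin{cases}e^{C\alpha^2N}Z_{y+\eta},&y\ge y_1/4,\\ e^{6|\alpha|N}Z_{y_1/2},&y<y_1/4.\end{cases}
\]
Integrate this bound, using $p_\ep^\alpha\le\sqrt2\,p_\ep^0$ and \eqref{Eq:gap}. For $|\alpha|\le\alpha_0:=\min\{1/2,y_1^2/(12\ep)\}$, the result is $J_\alpha(X)\le3e^{C\alpha^2N}J$. Since $|\det H|\le D_\eta(H)$, Lemma \ref{Lemma:heat} and \eqref{Eq:J} now yield
\[
\E^f\exp\{\pi\alpha S_\eta(H)\}\le\exp\big(C\alpha^2N+CN^{2/3}\big),\qquad|\alpha|\le\alpha_0.
\]
Only $\delta\le1/2$ matters for the index. Taking $\pm\alpha$ to be a small constant times $\delta$, we obtain
\begin{equation}\label{Eq:tail}
\P^f\{|S_\eta(H)|\ge\delta N/2\}\le\exp\big(CN^{2/3}-c\delta^2N\big).
\end{equation}

Let $a=\sqrt\eta=N^{-1/6}$. If $\delta<40a/\sqrt\ep$, the required bound is trivial for large enough $C$. Otherwise, by \eqref{Eq:sig}, the inequality $|\ind H-N/2|\ge\delta N$ forces either $|S_\eta(H)|\ge\delta N/2$ or $n_a(H)\ge\delta N/4$. The first event is covered by \eqref{Eq:tail}. By Lemma \ref{Lemma:small}(i) for $H$, the second has probability at most
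\[
\exp\big(2Na/\sqrt\ep-\delta N/10\big)\le e^{-\delta N/20}.
\]

{\it Step 3: the height.} Let $\Gamma=\E\{f(0)H\}$. By \eqref{Eq:stoch} and \eqref{Eq:qK},
\[
\|\Gamma\|^2=\E\{f(0)\tr\Gamma H\}\le{\rm Var}(\tr\Gamma H)^{1/2}\le2\|\Gamma\|,
\]
so $\|\Gamma\|\le2$. For $\theta\in\R$, a Gaussian shift and Lemma \ref{Lemma:heat} give
\[
\E\big\{D_\eta(H)e^{\theta f(0)}\big\}=e^{\theta^2/2}\,\E D_\eta(H+\theta\Gamma)\le e^{\theta^2/2+3/\eta^2}\int_0^\infty Z_{y+\eta}(\theta\Gamma)\,p_\ep^0(y)\,dy.
\]
Put $z=\max\{y+\eta,y_1/2\}$. Since $Z_z(\theta\Gamma)=Z_z(-\theta\Gamma)$, Lemma \ref{Lemma:AF} shows that
\[
Z_{y+\eta}(\theta\Gamma)\le Z_z(\theta\Gamma)\le e^{C\theta^2}Z_z\le e^{C\theta^2}(Z_{y+\eta}+Z_{y_1/2}).
\]
By \eqref{Eq:gap} and \eqref{Eq:J}, we conclude that $\E^fe^{\theta f(0)}\le\exp(C\theta^2+CN^{2/3})$ for all $\theta$. Markov's inequality, with $\pm\theta$ a small constant times $\delta\sqrt N$, completes the proof.
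\end{proof}

\begin{remark}
The law $\P^f$ is unchanged by an invertible linear change of the parameter $t$. It is therefore enough that the decomposition $f=f_0+f_1$ and the condition \eqref{Eq:component} hold in some linear coordinates.
\end{remark}

\begin{remark}
The isotropic component serves to replace $\P_0$ by measures $\P_y$ with $y$ bounded away from zero, for which Lemma \ref{Lemma:conc} is effective. Without it, Theorems \ref{Thm:half} and \ref{Thm:rare} leave open the possibility that other indices between $N/7$ and $6N/7$ tie with $N/2$ on the exponential scale. We conjecture that no such tie occurs, so that the index concentrates at $N/2$ for every stationary Gaussian field satisfying $({\bf C})$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABC} Auffinger, A., Ben Arous, G. and \v Cern\'y, J. (2013), Random matrices and complexity of spin glasses. {\it Comm. Pure Appl. Math.}, {\bf 66}, 165--201.

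\bibitem{AD} Aza\"is, J.-M. and Delmas, C. (2022), Mean number and correlation function of critical points of isotropic Gaussian fields and some results on GOE random matrices. {\it Stoch. Process. Appl.}, {\bf 150}, 411--445.

\bibitem{AW} Aza\"is, J.-M. and Wschebor, M. (2009), {\it Level Sets and Extrema of Random Processes and Fields}. Wiley, Hoboken.

\bibitem{BBM} Ben Arous, G., Bourgade, P. and McKenna, B. (2022), Exponential growth of random determinants beyond invariance. {\it Probab. Math. Phys.}, {\bf 3}, 731--789.

\bibitem{BD} Bray, A. J. and Dean, D. S. (2007), Statistics of critical points of Gaussian fields on large-dimensional spaces. {\it Phys. Rev. Lett.}, {\bf 98}, 150201.

\bibitem{BBLM} Breiding, P., B\"urgisser, P., Lerario, A. and Mathis, L. (2022), The zonoid algebra, generalized mixed volumes, and random determinants. {\it Adv. Math.}, {\bf 402}, 108361.

\bibitem{CS15} Cheng, D. and Schwartzman, A. (2015), On the explicit height distribution and expected number of local maxima of isotropic Gaussian random fields. arXiv:1503.01328.

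\bibitem{CS18} Cheng, D. and Schwartzman, A. (2018), Expected number and height distribution of critical points of smooth isotropic Gaussian random fields. {\it Bernoulli}, {\bf 24}, 3422--3446.

\bibitem{CYC} Cheng, D., Yu, Z. and Cao, G. (2026), Peak intensities of general Gaussian fields on Riemannian surfaces: trace reduction, singular jet laws, and stability. arXiv:2611.39175.

\bibitem{Dau} Dauphin, Y., Pascanu, R., Gulcehre, C., Cho, K., Ganguli, S. and Bengio, Y. (2014), Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. {\it Adv. Neural Inf. Process. Syst.}, {\bf 27}.

\bibitem{Fyo} Fyodorov, Y. V. (2004), Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. {\it Phys. Rev. Lett.}, {\bf 92}, 240601.

\bibitem{KMI} Kuriki, S., Matsubara, T. and Iso, S. (2026), Expected number density of critical points of smooth Gaussian random fields in arbitrary dimensions. arXiv:2607.23903.

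\bibitem{Lew} Lewis, D. R. (1978), Finite dimensional subspaces of $L_p$. {\it Studia Math.}, {\bf 63}, 207--212.

\bibitem{LH} Longuet-Higgins, M. S. (1957), The statistical analysis of a random, moving surface. {\it Philos. Trans. Roy. Soc. London Ser. A}, {\bf 249}, 321--387.

\bibitem{MS} Mikulincer, D. and Shenfeld, Y. (2024), The Brownian transport map. {\it Probab. Theory Related Fields}, {\bf 190}, 379--444.

\bibitem{Sch} Schneider, R. (2014), {\it Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, Cambridge.

\bibitem{Sve} \v Sver\'ak, V. (1992), New examples of quasiconvex functions. {\it Arch. Rational Mech. Anal.}, {\bf 119}, 293--300.

\bibitem{Vit} Vitale, R. A. (1991), Expected absolute random determinants and zonoids. {\it Ann. Appl. Probab.}, {\bf 1}, 293--300.

\bibitem{Wei} Weil, W. (1976), Centrally symmetric convex bodies and distributions. {\it Israel J. Math.}, {\bf 24}, 352--367.
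\end{thebibliography}

\end{document}
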